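# Optimal Parsimony of Private Auctions for Distributed Data Summarization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the parsimonious curator model of Sarpatwar et al. (2019), a curator builds a summary of $p$ points from $K$ data owners by acquiring one auction winner per round. To conceal who won, it must also acquire losing points. We determine how many, up to constant factors, for every $K$ and $p$. For $\epsilon\le1$ and $\delta\le\epsilon^2/2$, the optimal number of points per round is $\Theta(\min\{K,\epsilon^{-1}\log\frac1\delta\})$ if each owner's view must be $(\epsilon,\delta)$-differentially private. It is $\Theta(\min\{K,\epsilon^{-3/2}\log\frac1\delta\})$ if owners may pool their views. The privacy guarantee covers all rounds together, yet neither rate depends on $p$. In particular, the factor $K^{1/3}$ of the original auction is unnecessary. Our optimal auctions compare the scores of points that the curator does not hold. We also remove the dependence on $K$ when the curator sees only one bid per owner.

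## 1 Introduction

A buyer in a data market often needs only a small part of what is on sale. [Sarpatwar et al., 2019] select that part greedily. In each round a trusted curator broadcasts a scoring function, the owners bid, and the best point joins the summary. A request for a point is itself a disclosure, because it tells the owner how its data compares with its competitors' data. The curator therefore also requests points that did not win. Their auction is stated to collect $O(\epsilon^{-1}K^{1/3}\log\frac1\delta)$ points per round, and no lower bound beyond the trivial one is given.

Suppose that the owners are hospitals. Every decoy request then moves a patient's record for no statistical purpose, so we want as few decoys as possible. Some of the hospitals may also belong to one network and compare the requests they receive. We ask what it costs to hide the winners over many rounds, and whether such collusion changes the cost.

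**Our Contributions:** Write $\Lambda=\ln(1/\delta)$.

1. Under the original privacy requirement, the optimal cost per round is $\Theta(\min\{K,\Lambda/\epsilon\})$.
2. Under collusion it is $\Theta(\min\{K,\Lambda/\epsilon^{3/2}\})$. In both cases, arbitrarily many rounds cost no more per round than a single auction, up to a constant.
3. With one bid per owner, $O(\epsilon^{-2}\Lambda^2\log(p/\delta))$ points per round suffice, even under collusion.

Since $\min\{K,\Lambda\epsilon^{-3/2}\}\le K^{1/3}\Lambda^{2/3}/\epsilon$, even the rate under collusion is never of larger order than the rate originally stated without collusion.

**Prior Work:** *Privacy of Individual Outputs:* Our two requirements are point-level versions of marginal differential privacy [Kannan et al., 2015] and joint differential privacy [Kearns et al., 2014]. For one round without collusion, the problem is close to private partition selection [Desfontaines et al., 2022]. The easier of our lower bounds uses the same recursion.

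*Slicing Without Composition:* The closest technique is Reorder-Slice-Compute [Cohen et al., 2023]. It runs $(\epsilon,\delta)$-private algorithms on $p$ successive slices of noisy size, and proves $(O(\epsilon\log\frac1{\hat\delta}),\hat\delta+2p\delta)$-privacy by synchronizing neighboring executions. Our first auction borrows this idea. It puts the noise in an unread buffer behind each slice, which avoids both the logarithmic loss and the factor $p$. Their theorem does not cover announcing which points lie in a slice, and colluding owners observe exactly this kind of information.

*Charging Arguments:* Charging privacy loss to the probability that a point leaves a computation goes back to private set cover [Gupta et al., 2010]; see also [Cohen and Lyu, 2023]. We combine it with moment accounting [Abadi et al., 2016].

*Lower Bounds on Ordered Domains:* We follow [Alon et al., 2019] in using Ramsey's theorem to make an algorithm depend only on ranks. Binary search attacks appear there and in [Bun et al., 2017].

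## 2 Problem Setting

The owners hold disjoint finite subsets $D_1,\dots,D_K$ of a universe $\mathcal X$, with union $D$. In round $\ell\in[p]$, a public total order $\succ_\ell$ on $\mathcal X$ is announced. In summarization, it ranks points by approximate marginal gain. The *winner* of round $\ell$ is the best point of $D$, if there is one, that has not won before.

In each round the curator simultaneously requests some points, and their owners send them. An owner's *view* records which of its points were requested in which round. As in the original model, we charge for points and not for scores. Throughout, $0<\epsilon\le1$ and $0<\delta\le\epsilon^2/2$, and all implicit constants are absolute.

**Definition:** An auction is *exact* if the curator always holds each winner by the end of its round. It is *$\rho$-parsimonious* if it requests at most $\rho p$ points in expectation, for all datasets and orders.

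*Differential Privacy:* Two laws $P,P'$ are $(\epsilon,\delta)$-close if $P(E)\le e^\epsilon P'(E)+\delta$ and $P'(E)\le e^\epsilon P(E)+\delta$ for every event $E$.

**Definition:** Let $D'$ arise from $D$ by giving one more point $x$ to an owner $o$. An auction is *individually private* if, for all such pairs and all orders, each owner $j\ne o$ has $(\epsilon,\delta)$-close views under $D$ and $D'$. It is *jointly private* if this holds for the combined view of all owners other than $o$.

An exact auction does not change the winners, so it changes neither the summary nor the broadcasts computed from it. If the broadcasts are $(\epsilon',\delta')$-private, conditioning on them shows that the whole protocol is $(\epsilon+\epsilon',\delta+\delta')$-private. We may therefore treat the orders as fixed.

*Main Problem:* What is the least $\rho$ for which an exact private auction exists?

Requesting every owner's best unsent point in every round is exact and jointly private, so $\rho=K$ is always possible. The next theorem, proved in Appendix C, limits what else can be achieved.

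**Theorem 1.** *Let $K,p\ge1$ and let $\mathcal X$ be infinite. An exact $\rho$-parsimonious auction satisfies*

- *$\rho=\Omega(\min\{K,\Lambda/\epsilon\})$ if it is individually private;*
- *$\rho=\Omega(\min\{K,\Lambda/\epsilon^{3/2}\})$ if it is jointly private.*

*This holds even if the requests may depend on all the data and all future orders.*

**Our Approach:** We match each bound with an auction that never looks at future orders.

*Challenges:* An added point can displace a second point, which displaces a third in the next round, and so on. Composition would charge for every one of these rounds. Collusion adds another difficulty. If the curator requests a prefix of random length, a coalition sees the gap in which the prefix ends. A hidden point in that gap roughly doubles the probability of this observation.

*Our Solution:* Against individual owners, we measure bids against a secret reference set and discard reference points as soon as they have been used. Neighboring executions can then be merged the first time their difference matters.

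Against coalitions, we lower the request probability gradually over about $L$ ranks. With independent coins, a shift by one rank produces a signal of order $L^{-1/2}$, which requires $L\approx\epsilon^{-2}$. We instead read the ranks through a random clock that absorbs the shift within about $1/\epsilon$ positions. The signal falls to about $\epsilon^{-1/2}/L$. We space the clock's changes of speed so that a point's privacy loss can be charged to its chance of being removed.

## 3 The Protocols

**The Buffer Auction:** Let $M=2\lceil\frac2\epsilon\ln\frac2\delta\rceil$. Let $\mu$ be the law on $\{0,\dots,M\}$ with $\mu(k)\propto e^{-\epsilon|k-M/2|/2}$.

> **Algorithm 1 (BufferAuction).** Initialize a secret reference set $R\leftarrow D$. In round $\ell$:
>
> 1. Define $\mathrm{rk}(y)=|\{z\in R:z\succ_\ell y\}|$. Draw $\nu,Z$ independently from $\mu$.
> 2. From each owner, request its best unsent point $y$ if $\mathrm{rk}(y)\le\nu$.
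> 3. Delete the best $M+1+Z$ points of $R$, or all of them if fewer remain.

The set $R$ can be stored as a list of identifiers. Deleting a point from $R$ neither requests it nor prevents it from winning later.

**The Clock Auction:** For a sufficiently large absolute constant $C_0$, set
$$n=\lceil C_0/\sqrt\epsilon\rceil,\qquad \kappa=\Lambda+C_0,\qquad m=\kappa n^2,\qquad L=\kappa n^3.$$
Let $s_j=Lj/(n-j)$ for $0\le j<n$, and let $m_j=s_j-s_{j-1}$. Define
$$Q(s)=\frac{L^2}{L^2+s^2},\qquad q(s)=\begin{cases}1,&s\le s_1,\\ Q(s),&s>s_1.\end{cases}$$

> **Algorithm 2 (ClockAuction).** In each round:
>
> 1. Draw $\xi_1,\dots,\xi_{n-1}$ independently, with density proportional to $e^{-\kappa|\xi-2|}$ on $[1,3]$. Set $t_0=0$ and $t_j=t_{j-1}+\xi_jm_j$.
> 2. Let $\tau_t$ interpolate linearly between the values $\tau_t(t_j)=s_j$, with slope $1$ after $t_{n-1}$.
> 3. Sort all unsent points. Independently for each $i$, request the $i$-th best with probability $q(\tau_t(i))$.

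**Theorem 2.** *The following hold for all $K$ and $p$.*

**(Differential Privacy)** *Over all rounds together, Algorithm 1 is individually private and Algorithm 2 is jointly private.*

**(Exactness Guarantee)** *Both auctions are exact.*

**(Parsimoniousness Guarantee)** *Algorithm 1 always requests at most $(\frac8\epsilon\ln\frac2\delta+5)p$ points. Algorithm 2 is $O(\Lambda/\epsilon^{3/2})$-parsimonious.*

Appendices A and B contain the proof. Together with Theorem 1 and the auction with $\rho=K$, this gives both optimal rates.

**Differences from PrivAuction:** The original auction requests the $i$-th bid with probability $e^{-\epsilon_{auc}(i-1)}$, where $\epsilon_{auc}=\Theta(\epsilon K^{-1/3}/\Lambda)$. Suppose each owner has one point. In the first round, the runner-up is passed over with probability $1-e^{-\epsilon_{auc}}$. If the best point is deleted, this probability becomes zero. Privacy therefore requires $\delta\ge1-e^{-\epsilon_{auc}}$, and the stated guarantee fails for sufficiently small $\delta$. Our auctions request a long initial segment of the ranking with probability at or near one. We do not rely on the original analysis.

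**Extension to One Bid per Owner.** Algorithms 1 and 2 compare the scores of many points of each owner. In the original protocol, an owner reports only the score of its best unsent point. Appendix D removes the dependence on $K$ in that setting too.

**Theorem 3.** *There is an exact, jointly private, $O(\epsilon^{-2}\Lambda^2\log(p/\delta))$-parsimonious auction in which each owner submits one bid and sends at most one point per round.*

## 4 Discussion

Repeating an exact private auction does not increase its cost per round beyond a constant factor. With many owners, collusion increases that cost by a factor of order $\epsilon^{-1/2}$.

Two questions remain open. We do not know whether the optimal rates can be attained with one bid per owner. Also, the joint lower bound uses an infinite universe, so an auction that exploits a small numerical range of scores may do better. Our lower bounds concern auctions that acquire every greedy winner under arbitrary orders. They do not constrain other ways of forming a summary.

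## A Proof of Theorem 2: The Buffer Auction

**Exactness:** We show by induction that every earlier winner has been sent and lies outside $R$. Given this, the current winner has $\mathrm{rk}=0$. If it is unsent, it is its owner's best unsent point, and Step 2 requests it. If it lies in $R$, Step 3 deletes it.

**Parsimony:** A requested point has $\mathrm{rk}\le M$, so it lies outside $R$ at the end of its round. No point is requested twice. The number of requests is therefore at most the number of deletions, which is at most $(2M+1)p$.

**Privacy:** Fix an owner $j\ne o$. Its view is determined by its own data, the successive reference sets and the variables $\nu$. Run the auction on $D$ and $D'$ with the same random tape $(\nu_\ell,Z_\ell)_{\ell\le p}$, and call the reference sets $R$ and $R'$. Deleting the same number of best points from both preserves the relations $R\subseteq R'$ and $|R'\setminus R|\le1$.

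Call a round *critical* if, at its start, $R'\setminus R$ contains one of the best $M+1$ points of $R'$. In any other round, $\min\{\mathrm{rk}(y),M+1\}$ agrees in the two runs for every $y$. So $j$ has the same view in both runs before the first critical round. In that round, let $d\in\{0,1\}$ be the increase, from $R$ to $R'$, in the rank of $j$'s best unsent point. Put $d=0$ if there is no such point.

For the run on $D'$, replace that round's $(\nu,Z)$ by $(\nu+d,Z+1)$. Owner $j$ now receives the same answer in both runs. Step 3 leaves the reference sets equal, so all of $j$'s later answers agree too. If there is no critical round, leave the tape unchanged.

The first critical round and $d$ are determined by earlier entries of the tape. The modification is therefore injective, and subtracting $(d,1)$ reverses it. Each endpoint of $\mu$ has mass at most $e^{-\epsilon M/4}\le\delta/2$. Hence, in either direction, the modified tape leaves the support with probability at most $\delta$. Otherwise its probability changes by a factor of at most $e^\epsilon$. The two views are thus $(\epsilon,\delta)$-close. ∎

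## B Proof of Theorem 2: The Clock Auction

Every clock has slopes in $[1/3,1]$, so $y/3\le\tau_t(y)\le y$. The best unsent point is always requested, which gives exactness. The expected number of requests in a round is at most
$$3s_1+\int_0^\infty Q(y/3)\,dy\le8L=O(\Lambda/\epsilon^{3/2}).$$
It remains to prove privacy. We write $U/V$ for a ratio of densities, and $\asymp$ for equality up to absolute constant factors.

**Lemma 1.** *Let $U,V$ be Bernoulli laws whose log-odds differ by at most $\Delta$, and let $v$ be the mean of either. If $\alpha\ge1$ and $\alpha\Delta\le2$, then*
$$\ln\mathbb E_U[(U/V)^\alpha]\le e^4\alpha^2\Delta^2v(1-v).$$

*Proof.* Let $f(z)=\ln(1+e^z)$, and let the log-odds of $U,V$ be $z,z-d$. The left side equals
$$f(z+\alpha d)-f(z)-\alpha\big(f(z)-f(z-d)\big).$$
By Taylor's theorem this is at most $\frac12(\alpha^2+\alpha)d^2\sup f''$. The supremum is over an interval of length at most $4$ that contains both log-odds. At one of them $f''=v(1-v)$, and $|(\ln f'')'|\le1$ everywhere. ∎

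**Guarantees for One Round:** Fix the unsent points of $D$. Suppose that $x$ has rank $r$ when added to them, and put $\theta=Q(r)$. The $i$-th unsent point of $D$ then moves to rank $i^+=i+\mathbf 1[i\ge r]$. Let $b_i$ indicate whether it is requested.

For $\sigma\in\{0,1\}$, define $\tilde t=\Psi(t)$ by $\tilde t_0=0$ and
$$\tilde t_j=t_j-\phi\Big(\frac{8(t_j-r)}{m_j}+\sigma\Big),\qquad \phi(u)=\min\{1,\max\{0,u\}\}.$$
Each coordinate map is an increasing bijection of $\mathbb R$. It fixes $t_j$ if $t_j\le r-m_j/8$, and subtracts one if $t_j\ge r+m_j/8$.

We compare two laws of the *record* $\omega=(\tilde t,b)$:

- Under $P$, draw $\tilde t$ as in Step 1, and draw the $b_i$ independently with means $q(\tau_{\tilde t}(i))$.
- Under $P'$, draw $t$ as in Step 1, set $\tilde t=\Psi(t)$, and draw the $b_i$ independently with means $q(\tau_t(i^+))$.

The marginals of $b$ are the true laws without and with $x$. Let $G$ be the event that both $\tilde t$ and $t=\Psi^{-1}(\tilde t)$ lie in the support of Step 1.

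**Lemma 2.** *Let $(U,V)=(P',P)$ if $\sigma=1$, and $(U,V)=(P,P')$ if $\sigma=0$. There is an absolute constant $C\ge1$, independent of $C_0$, such that*
$$U(G^c)\le C\theta e^{-\kappa},\qquad \mathbb E_U[(U/V)^m\mathbf 1_G]\le e^{C\kappa\theta}.$$

*Proof.* Since $L+s_j=Ln/(n-j)$, the $m_j$ increase with $j$, we have $m\le m_1=s_1\le2m$, and
$$m_j=\frac{(L+s_j)(L+s_{j-1})}{Ln}\le L+s_{j-1}.$$
In particular, $L+s_j\le2(L+s_{j-1})$. As $Q(s)\asymp L^2/(L+s)^2$, it follows that $m_j\asymp m/Q(s_j)$.

*Locating the change.* Under $U$, at least one of $t,\tilde t$ is in the support. Hence $s_j\le t_j\le3s_j+1$ and $m_j-1\le t_j-t_{j-1}\le3m_j+1$.

Put $I_j=[t_{j-1},t_j]$ for $j<n$, $I_n=[t_{n-1},\infty)$ and $m_n=m_{n-1}=Ln/2$. Call $I_j$ *near* if its distance from $r$ is at most $m_j/4$. The map $\Psi$ moves every other segment rigidly: by $0$ if it lies to the left of $r$, and by $-1$ if it lies to the right.

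If $j<n$ and $I_j$ is near, then
$$\tfrac38(L+s_j)\le L+s_{j-1}-m_j/4\le L+r\le4(L+s_j).$$
Thus $Q(s_j)\asymp\theta$ and $m_j\asymp m/\theta$. These segments have disjoint interiors, have length $\Omega(m/\theta)$, and lie within $O(m/\theta)$ of $r$. So there are $O(1)$ of them. If $I_n$ is near, then $L+r\ge\frac34Ln$.

*The bad event.* Only gaps of near segments change, each by at most one. On $G^c$, therefore, some sampled $\xi_j$ with $m_j=\Omega(m/\theta)$ lies within $1/m_j$ of an endpoint of $[1,3]$. For a given $j$, this has probability $O(\kappa e^{-\kappa}/m_j)$. A union bound gives
$$U(G^c)=O(n\kappa e^{-\kappa}\theta/m)=O(\theta e^{-\kappa}).$$
From now on we work on $G$.

*The clock.* A changed gap alters the log-density by at most $\kappa/m_j$. The Jacobian of $\Psi$ is diagonal. Its $j$-th entry is $1$ or $1-8/m_j$, and the latter occurs only if $I_j$ is near. The density ratio of $\tilde t$, raised to the power $m$, is therefore $e^{O(\kappa\theta)}$.

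*The affected bits.* Put $a_i=\tau_t(i^+)$ and $\tilde a_i=\tau_{\tilde t}(i)$. Linear interpolation gives $0\le\tau_t^{-1}-\tau_{\tilde t}^{-1}\le1$. Hence both readings lie in $[\tau_t(i),\tau_t(i+1)]$, and $|a_i-\tilde a_i|\le1$. Let $A=\{i:a_i\ne\tilde a_i\}$. We claim that
$$\sum_{i\in A}Q(i)^2=O(m\theta).\tag{1}$$

If $i^+$ lies in a segment that is not near, then $i\notin A$. The bounded near segments contain $O(m/\theta)$ indices, each with $Q(i)\asymp\theta$.

Now suppose that $I_n$ is near, $i^+\in I_n$ and $i\in A$. If $t_{n-1}\le r-m_n/8$, then $t_{n-1}$ does not move, so $i\ge r$. Otherwise $i^+\ge t_{n-1}>r-m_n/8$. In both cases $L+i\ge(L+r)/2$. These indices contribute
$$O\big(L^4/(L+r)^3\big)=O\big(\theta L^2/(L+r)\big)=O(\theta m),$$
which proves (1).

*Their contribution.* Given the clock, the bits are independent. Bits outside $A$ contribute nothing, and neither do bits with both readings at most $s_1$.

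Suppose $i\in A$ and $a=\min\{a_i,\tilde a_i\}>s_1$. The log-odds of $Q(s)$ are $2\ln(L/s)$, so the two log-odds differ by at most $2/a\le2/m$. Also, $Q(a)(1-Q(a))=a^2Q(a)^2/L^2$ and $a\ge i/3$. Lemma 1 bounds the logarithm of this bit's $m$-th moment by $O(m^2Q(i)^2/L^2)$. By (1), the total is $O(m^3\theta/L^2)=O(\kappa\theta)$.

Finally, a bit may be certain under only one of the two laws. It is certain under $P$ when $i\le\tilde t_1$, and under $P'$ when $i\le t_1-\mathbf 1[t_1\ge r]$. These cutoffs differ by at most one, and the choice of $\sigma$ makes the cutoff of $U$ the larger. So there is at most one such bit, and it is certain under $U$. Its likelihood ratio is at most $1/Q(s_1+1)=1+O(n^{-2})$. The cutoffs differ only if $|t_1-r|\le m_1/8$, in which case $\theta=\Omega(1)$. This bit therefore also contributes a factor $e^{O(\kappa\theta)}$.

Multiplying the contributions and averaging over the clock proves the lemma. ∎

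**Guarantees over All Rounds:** Let $\mathbb P$ and $\mathbb P'$ describe the runs on $D$ and $D'$. Fix $\sigma$, and reveal the records $\omega=(\omega_1,\dots,\omega_p)$. They determine the combined view of the owners other than $o$. The records before round $\ell$ determine the rank $r_\ell$ that $x$ would have if it were unsent. They therefore determine the corresponding $\theta_\ell,P_\ell,P'_\ell,G_\ell$.

Under $\mathbb P'$, let $T$ be the round in which $x$ is requested, or $p$ if it never is. The records have conditional laws $P'_\ell$ up to round $T$. Afterwards we record the clock without applying $\Psi$, so they have conditional laws $P_\ell$.

Given $T\ge\ell$ and $\omega_{\le\ell}$, the event $T=\ell$ has probability
$$h_\ell=q(\tau_t(r_\ell))\ge\theta_\ell\quad(\ell<p),\qquad h_p=1.$$
Set $h_\ell=1$ when $t$ is outside the support. Under $\mathbb P$, define a dummy variable $T$ with the same conditional probabilities $h_\ell$ and with no effect on the run. The factors involving $h_\ell$ cancel, so the density ratio of $(\omega,T)$ is
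$$\mathbb P'/\mathbb P=\prod_{\ell\le T}P'_\ell/P_\ell .$$

Put $H=\sum_{\ell\le T}\theta_\ell$. In either run, $\mathbb EH\le\mathbb E\sum_{\ell\le T}h_\ell=1$. Consider the run corresponding to $U$. By Lemma 2, some $G_\ell$ with $\ell\le T$ fails with probability at most $Ce^{-\kappa}$. Successive conditioning also gives
$$\mathbb E\prod_{\ell\le T}(U_\ell/V_\ell)^m\,\mathbf 1_{G_\ell}\,e^{-C\kappa\theta_\ell}\le1.$$
Let $\beta=C/n^2$ and $\delta'=(1+C)e^{-\kappa}$. By Markov's inequality, with probability at least $1-\delta'$,
$$\prod_{\ell\le T}U_\ell/V_\ell\le e^{\beta(1+H)}.\tag{2}$$

We now use the fact that the coalition does not see $T$. The event $H>u$ requires surviving rounds whose $\theta_\ell$ sum to more than $u-1$. Hence $\mathbb P(H>u\mid\omega)\le e^{1-u}$. For $\beta\le1/2$, integration and Jensen's inequality give
$$\mathbb E_{\mathbb P}[e^{\beta(1+H)}\mid\omega]\le\frac{e^{2\beta}}{1-\beta}\le e^{4\beta},\qquad \mathbb E_{\mathbb P}[e^{-\beta(1+H)}\mid\omega]\ge e^{-3\beta}.$$

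Let $E$ be an event about the combined view. Its probabilities do not depend on $\sigma$. Applying (2) with $\sigma=1$ and then with $\sigma=0$ yields
$$\mathbb P'(E)\le\mathbb E_{\mathbb P}[\mathbf 1_Ee^{\beta(1+H)}]+\delta'\le e^{4\beta}\,\mathbb P(E)+\delta',$$
$$\mathbb P'(E)\ge\mathbb E_{\mathbb P}[\mathbf 1_Ee^{-\beta(1+H)}]-\delta'\ge e^{-3\beta}\,\mathbb P(E)-\delta'.$$
For large $C_0$, we have $4\beta\le\epsilon$ and $e^{3\beta}\delta'\le\delta$. ∎

## C Proof of Theorem 1

Let $N=\lfloor\Lambda/(20\epsilon)\rfloor$. If $N<2$, then $\ln2\le\Lambda<40\epsilon$, and both claims follow from $\rho\ge1$. So assume $N\ge2$, which gives $\epsilon N\ge\Lambda/40\ge1/60$. Put $\zeta=\sqrt\epsilon/10$. Since $\delta^{3/4}\le\epsilon^{3/2}$,
$$N\delta e^{\epsilon N}\le\sqrt\epsilon\,\frac\Lambda{20}e^{-\Lambda/5}\le\zeta.\tag{3}$$

**The Instances:** Work in a copy of $[p]\times\mathbb N$ inside $\mathcal X$. In round $\ell$, the block $\{\ell\}\times\mathbb N$ ranks above everything else, and smaller integers are better. Given sets $A_1,\dots,A_p\subset\mathbb N$ of size at most $K$, assign the points of each $\{\ell\}\times A_\ell$ to distinct owners by an independent, uniformly random injection.

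Adding a point to a block can be coupled as an extension of its injection. The other points of that block then belong to other owners. So the privacy inequalities apply to their requests, and they survive averaging over the injections.

Ramsey's theorem states that every finite coloring of the $pK$-subsets of $\mathbb N$ is constant on the $pK$-subsets of some infinite set. Split each $pK$-subset into consecutive $K$-sets $A_1<\dots<A_p$. Color it by the vector of probabilities that its points are ever requested, rounded down to multiples of $\zeta$.

Inside a homogeneous set, choose $B_1<\dots<B_p$, each of size $K+2^K$. We obtain numbers $u_{\ell,i}\ge0$ with the following property. For all $K$-sets $A_\ell\subset B_\ell$, the $i$-th best point of block $\ell$ is requested with probability in $[u_{\ell,i},u_{\ell,i}+\zeta)$. Consequently,
$$\rho p\ge\sum_{\ell,i}u_{\ell,i}.$$
It suffices to bound each block's sum. Fix $\ell$, fix the sets in the other blocks, and write $u_i=u_{\ell,i}$.

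**Individual Privacy:** By exactness, the best point of a block is always requested. Inserting a better point changes its probability $f$ of never being requested to at most $e^\epsilon f+\delta$. Iterating and using (3) gives
$$u_i\ge1-2\zeta\ge4/5\qquad(i\le\min\{K,N\}).\tag{4}$$
This proves the first claim. It also proves the second when $K\le2N$.

**Joint Privacy:** Assume $K>2N$. Let $a\sim\mathrm{Bin}(N,1/2)$ and $c_i=2\Pr[a\ge i]-1$.

**Lemma 3.** *For $0\le j\le K-N$, we have $\sum_{i=1}^Nc_iu_{j+i}=O(\sqrt\epsilon N)$.*

*Proof.* Start with the first $j$ and the last $K-N-j$ elements of $B_\ell$. At least $2^N$ elements lie between them. Run a random binary search on these elements. At step $k$, insert the middle element $x_k$ of the current interval and draw a fair sign $\sigma_k$. Continue among the larger elements if $\sigma_k=1$, and among the smaller ones otherwise. Every inserted point with sign $+1$ is then better than every inserted point with sign $-1$.

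Let *run $k$* be the auction on the instance after $k$ insertions, and let $b(y)$ indicate that $y$ is requested. For $\lambda=\sqrt\epsilon/2$ and $z\ge1$, define
$$F_k=\prod_{i\le k}\big(1+\lambda\sigma_ib(x_i)\big),\qquad \Phi_k=\mathbb E_{\text{run }k}\min\{F_k,z\}.$$
The input to run $k$ does not depend on $\sigma_k$. Averaging over $\sigma_k$ by concavity, and then applying joint privacy conditionally on $\sigma_{<k}$, gives
$$\Phi_k\le\mathbb E_{\text{run }k}\min\{F_{k-1},z\}\le e^\epsilon\Phi_{k-1}+\delta z.$$
Since $\Phi_0=1$, we get $\Phi_N\le e^{\epsilon N}(1+N\delta z)$. Take $z=e^{\epsilon N+y}$ and use (3). In run $N$,
$$\Pr[\ln F_N\ge\epsilon N+y]\le e^{-y}+\zeta\qquad(y\ge0).$$

Let $Y=\sum_i\sigma_ib(x_i)$. Then $\lambda Y-\lambda^2N\le\ln F_N\le\lambda N$. Integrating the tail bound over $0\le y\le\lambda N$ gives
$$\lambda\,\mathbb EY\le\lambda^2N+\epsilon N+1+\lambda N\zeta.$$
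As $\epsilon N\ge1/60$, this implies $\mathbb EY=O(\sqrt\epsilon N)$.

In run $N$, the inserted points occupy ranks $j+1,\dots,j+N$ of the block. The number of positive signs has the law of $a$, and the positive signs come first. Hence $\mathbb EY\ge\sum_ic_iu_{j+i}-\zeta N$. ∎

The $c_i$ decrease and sum to zero. Their partial sums $S_i$ are therefore nonnegative, with $S_0=S_N=0$. Moreover,
$$S:=\sum_{i=1}^NS_i=\frac{N(N+1)}2-\mathbb E[a(a+1)]=\frac{N(N-1)}4.$$
Consider the moving averages $v_j=S^{-1}\sum_{i=1}^{N-1}S_iu_{j+i}$. By (4), $v_0\ge4/5$. By Lemma 3,
$$v_j-v_{j+1}=S^{-1}\sum_{i=1}^Nc_iu_{j+i}=O(\sqrt\epsilon/N).$$
Thus $v_j\ge1/2$ for $0\le j\le J=\min\{K-N,\,cN/\sqrt\epsilon\}$, where $c>0$ is an absolute constant. Each $u_i$ has total weight at most one in these averages. Hence
$$\sum_iu_i\ge J/2=\Omega(\min\{K,\Lambda/\epsilon^{3/2}\}).\qquad∎$$

## D Proof of Theorem 3

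In this section, let $\kappa=\ln(6/\delta)$, let $\alpha=C_1\kappa/\epsilon$ for a large absolute constant $C_1$, and set
$$\gamma=\alpha^{-2},\qquad i_0=1+\gamma^{-1}\ln(12p/\delta),\qquad q_i=\frac1{1+e^{\gamma(i-i_0)}}.$$
In each round, sort the owners by their best unsent points, placing empty owners last in a fixed order. Independently request the best unsent point of the $i$-th owner with probability $q_i$. Request the first owner's point regardless of its coin.

This auction is exact. It makes $O(i_0+1/\gamma)$ requests per round in expectation, which is the claimed bound. Omitting the forced request changes the law of the run by at most $p(1-q_1)\le\delta/12$ in total variation. It therefore suffices to prove $(\epsilon,\delta/3)$-closeness without it.

Decide the request to owner $o$ in round $\ell$ by comparing a uniform $Z_\ell\in[0,1]$ with its request probability. Reveal $Z_\ell$ together with the other owners' requests. This record determines the unsent sets $S$ and $S'$ that $o$ would have under $D$ and $D'$.

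Initially $S\subseteq S'$ and $|S'\setminus S|\le1$. While this holds, the two positions of $o$ satisfy $r'\le r$. If both runs request from $o$, or neither does, the relation is preserved. The only other possibility is $q_r<Z_\ell\le q_{r'}$, which has probability $\theta_\ell=q_{r'}-q_r$. In that case the extra point is the best in $S'$ and is removed, so $S=S'$ from then on.

Put $H=\sum_\ell\theta_\ell$. In either run, the process
$$\mathbf 1[S\ne S'\text{ after round }k]\;e^{\theta_1+\dots+\theta_k}$$
is a nonnegative supermartingale starting at $1$. If $H>1+\kappa$, it exceeds $e^\kappa$ just before the last round with $\theta_\ell>0$. The maximal inequality gives $\Pr[H>1+\kappa]\le e^{-\kappa}$.

List the other owners in order. Only those with indices $r'\le i<r$ have different request probabilities in the two runs, namely $q_i$ and $q_{i+1}$. We have $q_i-q_{i+1}\ge\gamma q_i(1-q_i)/e$. By Lemma 1, in either direction, the $\alpha$-th moment of the round's likelihood ratio has logarithm at most
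$$e^4\alpha^2\gamma^2\sum_{i=r'}^{r-1}q_i(1-q_i)\le e^5\theta_\ell.$$
By successive conditioning and Markov's inequality, the total log-likelihood ratio exceeds $(e^5H+\kappa)/\alpha$ with probability at most $e^{-\kappa}$. For large $C_1$, it is therefore at most $\epsilon$ except with probability $2e^{-\kappa}=\delta/3$. ∎
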